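\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathbb{SR}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp S-Lemma for Noncommutative Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an S-lemma for quadratic matrix-valued polynomials $f,g$ of sizes $p,q$ in symmetric noncommuting variables, without assuming homogeneity. The existence of a completely positive multiplier is decided by compressed evaluations at one matrix size, independent of the number of variables. This size is $pq+p-1$ for homogeneous polynomials and for $p=1$, and it is $pq+p$ otherwise. Both values are optimal. For $p\le q$ the corank of the compressing projection is also optimal, even if matrices of all sizes are allowed. In particular, the projection cannot be removed from the S-lemma of Guo, Yan and Zhi, which answers their question. We also show that the implication without projection is undecidable, even under strict feasibility.
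\end{abstract}

\maketitle

\section{Introduction}

Yakubovich's S-lemma says that a strictly feasible quadratic inequality $g\ge0$ on $\R^m$ implies a second one, $f\ge0$, exactly when $f-\lambda g$ is nonnegative for some $\lambda\ge0$ \cite{Yak,PT}. Several certificates of this kind are known for noncommutative polynomials. Helton \cite{H} and McCullough \cite{M} identified the positive polynomials with the sums of squares. Helton, Klep and McCullough treated positivity on the solution set of a linear matrix inequality \cite{HKM1,HKM2}. For hereditary quadratic polynomials, Helton, Klep and Vol\v{c}i\v{c} gave a Positivstellensatz with a slack variable \cite{HKV}, and Islam, Vol\v{c}i\v{c} and Woerdeman studied when two positivity domains coincide \cite{IVW}. Van Waarde, Camlibel and Mesbahi proved an S-lemma with one rectangular matrix variable and a scalar multiplier \cite{WCM}.

The closest work to ours is that of Guo, Yan and Zhi \cite[Theorem 1.2]{GYZ}. They consider homogeneous quadratic polynomials $f,g$ with $q\times q$ coefficients in $m$ symmetric variables, with $g$ positive definite at some matrix point. They show that $\lambda$ can be replaced by a completely positive map, provided that $f(X)$ and $g(X)$ are first compressed by a projection. Their statement involves matrices of all sizes greater than $q$, and their proof uses sizes up to $(m+1)q$ and projections of corank up to $mq$. They leave two problems open \cite[Section 6]{GYZ}: whether the projection can be omitted, and whether there is a nonhomogeneous version. We answer both and find the optimal size and corank.

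We write $\SR^n$ for the real symmetric $n\times n$ matrices, $\Id_n$ for the identity matrix, and $\mathbf 1_n$ for the identity map of $\R^{n\times n}$. Throughout,
\begin{equation}\label{fg}
f=A_0+\sum_{i=1}^mA_ix_i+\sum_{i,j=1}^mA_{ij}x_ix_j,\qquad
g=B_0+\sum_{i=1}^mB_ix_i+\sum_{i,j=1}^mB_{ij}x_ix_j
\end{equation}
are symmetric quadratic polynomials of \emph{sizes} $p$ and $q$. That is, $A_i\in\SR^p$ and $A_{ij}=A_{ji}^T\in\R^{p\times p}$, and likewise for $g$ with $q$ in place of $p$. For $X\in(\SR^n)^m$ and an orthogonal projection $P\in\SR^n$, consider the implication
\begin{equation}\label{imp}
(\Id_q\otimes P)g(X)(\Id_q\otimes P)\succeq0
\ \Longrightarrow\
(\Id_p\otimes P)f(X)(\Id_p\otimes P)\succeq0 .
\end{equation}
A pair $(X,P)$ for which \eqref{imp} fails is called a \emph{witness}. Its \emph{size} is $n$ and its \emph{corank} is $n-\rank P$.

Our first result is the S-lemma.

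\begin{theorem}\label{main}
Let $f,g$ be as in \eqref{fg}, and put
\[
N=\begin{cases}
pq+p-1&\text{if $f,g$ are homogeneous of degree two, or if $p=1$},\\
pq+p&\text{otherwise}.
\end{cases}
\]
Suppose that $(\Id_q\otimes\hat v)^Tg(\hat X)(\Id_q\otimes\hat v)\succ0$ for some $\hat X\in(\SR^{\hat n})^m$ and $\hat v\in\R^{\hat n}$. Then the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item The implication \eqref{imp} holds for all $X\in(\SR^N)^m$, with $P$ the projection onto the last $p$ coordinates.
\item The implication \eqref{imp} holds for all $n$, all $X\in(\SR^n)^m$ and all orthogonal projections $P\in\SR^n$.
\item Some completely positive map $\phi:\R^{q\times q}\to\R^{p\times p}$ satisfies $f(X)\succeq(\phi\otimes\mathbf 1_n)g(X)$ for all $n$ and all $X\in(\SR^n)^m$.
\end{enumerate}
\end{theorem}

The hypothesis holds whenever $g(\hat X)\succ0$. In the setting of \cite{GYZ} the single size $q^2+q-1$ therefore suffices, however large $m$ is. For $p=q=1$ we have $N=1$, and we recover the classical S-lemma, including its nonhomogeneous form.

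The projection in (1) has corank $N-p$. One might hope to lower the corank by using larger matrices. The next theorem shows that $N$ is optimal for all $p,q$, and that no such trade is possible when $p\le q$.

\begin{theorem}\label{sharp}
Let $p,q\ge1$. In each of the following cases there are $f,g$ of sizes $p,q$ which have a witness, with $g(\hat X)\succ0$ at a scalar point $\hat X\in\R^m$, and with the stated properties.
\begin{enumerate}[\upshape (1)]
\item The polynomials are homogeneous. Every witness has size at least $pq+p-1$ and corank at least $\min\{pq-1,(p+1)(q-1)\}$. This minimum is $pq-1$ when $p\le q$.
\item Assume $p\ge2$. Every witness has size at least $pq+p$ and, if $q\ge2$, corank at least $pq$.
\end{enumerate}
\end{theorem}

Thus, in the setting of \cite{GYZ}, the least $k$ such that projections of corank at most $k$ always suffice is exactly $q^2-1$. The first question of \cite{GYZ} asks whether corank zero suffices, that is, whether (3) follows from
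\begin{enumerate}
\item[$(1')$] for all $n$ and all $X\in(\SR^n)^m$, $g(X)\succeq0$ implies $f(X)\succeq0$.
\end{enumerate}
The answer is negative for every $q\ge2$, and Example~\ref{small} shows this with only two variables. Changing the form of the certificate does not help.

\begin{theorem}\label{undec}
No algorithm decides $(1')$ for homogeneous symmetric quadratic polynomials $f,g$ with integer matrix coefficients and $g(1,0,\dots,0)=\Id_q$. The pairs of this kind which satisfy $(1')$ are not recursively enumerable. This holds under either of the restrictions $p=1$ and $p=q$.
\end{theorem}

The equivalence of (2) and (3) in Theorem~\ref{main} is proved by separation, as in \cite{GYZ}. To reach (1) we combine a symmetric completion with the rank reduction of Barvinok \cite{Bar} and Pataki \cite{Pat}. For the use of such rank bounds in quadratic problems with a rectangular matrix variable, see Beck \cite{Beck}. Most of the work lies in Theorem~\ref{sharp}. Theorem~\ref{undec} is a reduction from a theorem of Slofstra \cite{Slo}.

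\section{Preliminaries}

\subsection{Matrix-valued polynomials and quadratic forms}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the corresponding inner products, and $e_a$ for the standard basis vectors. The value of $g$ at $X\in(\SR^n)^m$ is
\[
g(X)=B_0\otimes\Id_n+\sum_iB_i\otimes X_i+\sum_{i,j}B_{ij}\otimes X_iX_j .
\]
When $X$ is understood, we put $g[\xi]=\xi^Tg(X)\xi$ for $\xi=(\xi_1,\dots,\xi_q)\in(\R^n)^q$. Any real linear combination of terms $\langle u(X)\xi_c,w(X)\xi_d\rangle$ with $u,w\in\{1,x_1,\dots,x_m\}$ equals $g[\xi]$ for a symmetric quadratic polynomial $g$ of size $q$. This polynomial is homogeneous if the word $1$ is not used. Our examples will be specified in this way.

For $Q\in\R^{n\times p}$ we put
\[
f[Q]=f[(Qe_1,\dots,Qe_p)],\qquad
g^Q=(\Id_q\otimes Q)^Tg(X)(\Id_q\otimes Q)\in\SR^{pq}.
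\]
With $V_0=Q$ and $V_i=X_iQ$, these are given by
\begin{equation}\label{gram}
\begin{aligned}
f[Q]&=\sum_{i=0}^m\langle A_i,V_0^TV_i\rangle+\sum_{i,j=1}^m\langle A_{ij},V_i^TV_j\rangle,\\
g^Q&=\sum_{i=0}^mB_i\otimes V_0^TV_i+\sum_{i,j=1}^mB_{ij}\otimes V_i^TV_j .
\end{aligned}
\end{equation}
We also write a witness as $(X,H)$, where $H=\ran P$. Thus $(X,H)$ is a witness if and only if $g[\xi]\ge0$ for all $\xi\in H^q$, and $f[Q]<0$ for some $Q$ with $\ran Q\subseteq H$. In particular, $(X,\ran Q)$ is a witness if $g^Q\succeq0$ and $f[Q]<0$.

\subsection{Completely positive linear maps}
A linear map $\phi:\R^{q\times q}\to\R^{p\times p}$ is \emph{completely positive} if it has the form
\begin{equation}\label{kraus}
\phi(B)=\sum_lK_l^TBK_l,\qquad K_l\in\R^{q\times p}.
\end{equation}
Equivalently, its Choi matrix is symmetric positive semidefinite \cite{Choi}. We allow $\phi=0$. The statement in \cite{GYZ} asks for $\phi\ne0$, but the pair $f=0$, $g=x_1^2$ shows that the zero map must be admitted.

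Given \eqref{kraus}, put $w_l=\sum_aK_le_a\otimes e_a$ and $\Lambda_\phi=\sum_lw_lw_l^T\in\SR^{pq}$. Every positive semidefinite matrix in $\SR^{pq}$ arises in this way. Let $\phi g$ be obtained by applying $\phi$ to the coefficients of $g$, so that $(\phi g)(X)=(\phi\otimes\mathbf 1_n)g(X)$. Since $(\Id_q\otimes Q)w_l=(K_l\otimes\Id_n)\sum_ae_a\otimes Qe_a$, we have
\begin{equation}\label{pairing}
(\phi g)[Q]=\langle\Lambda_\phi,g^Q\rangle .
\end{equation}

\subsection{Rank reduction and symmetric completion}
The first lemma is a case of the Barvinok--Pataki bound \cite{Bar,Pat}, and the second is standard. We include the short proofs.

\begin{lemma}\label{rank}
Let $\mathcal L:\SR^t\to\R\times\SR^r$ be linear and let $W\in\R^{d\times t}$. There is $W'\in\R^{r\times t}$ with $\mathcal L(W'^TW')=\mathcal L(W^TW)$.
\end{lemma}

\begin{proof}
If $d\le r$, add zero rows. If $d>r$, then $\dim\SR^d>1+\dim\SR^r$, so $\mathcal L(W^TSW)=0$ for some nonzero $S\in\SR^d$. Multiply $S$ by a real number so that its largest eigenvalue is $1$. Then $\Id_d-S=D^TD$ with $D\in\R^{(d-1)\times d}$. Replace $W$ by $DW$ and repeat.
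\end{proof}

\begin{lemma}\label{complete}
Let $Q,V\in\R^{n\times p}$, with $Q$ injective and $Q^TV$ symmetric. Then $ZQ=V$ for some $Z\in\SR^n$.
\end{lemma}

\begin{proof}
Take a left inverse $D$ of $Q$ and put $Z=VD+D^TV^T-D^TQ^TVD$.
\end{proof}

\section{S-lemma of quadratic matrix-valued polynomials}

From now on $r=pq$. We call $(X,Q)$ a \emph{strict pair} if $f[Q]<0$ and $g^Q\succ0$. The second inequality forces $Q$ to be injective.

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (3). If $g[\xi]\ge0$ on $H^q$ and $\ran Q\subseteq H$, then $g^Q\succeq0$, and \eqref{pairing} gives $f[Q]\ge\langle\Lambda_\phi,g^Q\rangle\ge0$. This proves (2), which contains (1).

Now assume that (3) fails. It suffices to find a strict pair of size $N$. An orthogonal change of basis then moves $\ran Q$ to the last $p$ coordinates, so (1) fails.

We first find a strict pair of some size. Let $\mathcal K\subseteq\R\times\SR^r$ be the set of all values $(f[Q],g^Q)$, over all $n$, $X$ and $Q$. It is a convex cone, because we may scale $Q$, and the value at $\big(X\oplus X',\binom{Q}{Q'}\big)$ is the sum of the values at $(X,Q)$ and $(X',Q')$. If there is no strict pair, $\mathcal K$ is disjoint from the open convex cone $\{(s,S):s<0,\ S\succ0\}$. Separation gives $\mu\ge0$ and $\Lambda\succeq0$, not both zero, with
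\begin{equation}\label{sep}
\mu f[Q]\ge\langle\Lambda,g^Q\rangle\quad\text{for all }X,Q .
\end{equation}
At $X_i=\Id_p\otimes\hat X_i$ and $Q=\Id_p\otimes\hat v$ we have
\[
g^Q=\big((\Id_q\otimes\hat v)^Tg(\hat X)(\Id_q\otimes\hat v)\big)\otimes\Id_p\succ0 ,
\]
so $\mu>0$. Choose $\phi$ with $\Lambda_\phi=\Lambda/\mu$. Then \eqref{pairing} and \eqref{sep} give (3), a contradiction.

Let $(X,Q)$ be a strict pair, and let $V_0=Q$ and $V_i=X_iQ$. We reduce its size in three cases.

\emph{Case 1: $f$ and $g$ are homogeneous.}
The expressions \eqref{gram} are linear in the Gram matrix of $(V_1,\dots,V_m)$. By Lemma~\ref{rank} they keep their values when the $V_i$ are replaced by suitable $V_i'\in\R^{r\times p}$. Write the last row of $V'_i$ as $(\alpha_i,\beta_i^T)$, with $\beta_i\in\R^{p-1}$. For $t>0$ define the $(r+p-1)\times p$ matrices
\[
\tilde V_i=\begin{pmatrix}V_i'\\ t\beta_ie_1^T\end{pmatrix},\qquad
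\tilde Q=\begin{pmatrix}0_{(r-1)\times p}\\ \diag(t,1,\dots,1)\end{pmatrix}.
\]
Then
\[
\tilde Q^T\tilde V_i=t\begin{pmatrix}\alpha_i&\beta_i^T\\ \beta_i&0\end{pmatrix}
\]
is symmetric. Lemma~\ref{complete} gives $\tilde X_i\in\SR^{r+p-1}$ with $\tilde X_i\tilde Q=\tilde V_i$. As $t\to0$, we have $\tilde V_i^T\tilde V_j\to V_i'^TV_j'$. Since $V_0$ does not occur in \eqref{gram} in this case, $(\tilde X,\tilde Q)$ is strict for small $t$.

\emph{Case 2: $p=1$.}
Lemma~\ref{rank}, applied to $(V_0,\dots,V_m)$, gives vectors $V'_0,\dots,V'_m\in\R^q$ with the same values in \eqref{gram}. A small perturbation makes $V'_0\ne0$ and preserves the strict inequalities. Each $V_0'^TV'_i$ is a scalar, so Lemma~\ref{complete} yields a strict pair of size $q=N$.

\emph{Case 3: the general case.}
After an orthogonal change of basis,
\[
Q=\begin{pmatrix}0\\Q_0\end{pmatrix},\qquad
X_i=\begin{pmatrix}*&W_i\\W_i^T&C_i\end{pmatrix},\qquad Q_0\in\R^{p\times p},\ C_i\in\SR^p .
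\]
For $i,j\ge1$ we have $V_0^TV_i=Q_0^TC_iQ_0$ and $V_i^TV_j=Q_0^T(W_i^TW_j+C_iC_j)Q_0$. Fix $Q_0$ and the $C_i$. Then \eqref{gram} is an affine function of the Gram matrix of $(W_1,\dots,W_m)$ and does not involve the blocks $*$. Use Lemma~\ref{rank} to replace the $W_i$ by $r\times p$ matrices, and replace the blocks $*$ by zero. This gives a strict pair of size $r+p$.
\end{proof}

\section{Optimality for homogeneous polynomials}\label{sechom}

We begin with notation for both parts of Theorem~\ref{sharp}. Take variables $x_{sa}$ with $1\le s\le r$ and $1\le a\le p$. Let $E_{sa}\in\R^{r\times p}$ be the matrix units. Let $J_1,\dots,J_q\in\R^{r\times p}$ be the inclusions of the blocks of $\R^r=(\R^p)^q$. Given $X_{sa}\in\SR^n$, put
\[
X(Y)=\sum_{s,a}Y_{sa}X_{sa}\in\SR^n\qquad(Y\in\R^{r\times p}).
\]
For $Q\in\R^{n\times p}$, let $U=U(Q)\in\R^{n\times r}$ have $s$-th column $X_{s1}Qe_1$, and put
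\[
\Delta(Q)=\sum_{s,a}\|X_{sa}Q-UE_{sa}\|^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{delta}
\|X(Y)Q-UY\|\le\Delta(Q)^{1/2}\|Y\| .
\end{equation}
The \emph{model} is the following choice of size $r+p$, at which $\Delta(Q)=0$:
\begin{equation}\label{model}
X(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad
Q=\begin{pmatrix}0\\ \Id_p\end{pmatrix},\qquad
U=\begin{pmatrix}\Id_r\\0\end{pmatrix}.
\end{equation}

Our polynomials depend on a parameter $\eps>0$. \emph{All constants implied by $O(\cdot)$ depend only on $p$ and $q$, and $\eps$ is fixed sufficiently small in terms of $p$ and $q$.} In particular, the estimates are uniform in $n$ and in the witness.

For the homogeneous example, add a variable $x_0$ and define the seminorm
\[
\nu(h)=\Big(\frac1r\sum_{s,a}\|X_{sa}h\|^2\Big)^{1/2}\qquad(h\in\R^n).
\]
It satisfies $\|X(Y)h\|\le\sqrt r\,\|Y\|\,\nu(h)$. Define homogeneous $g$ and $f$ of sizes $q$ and $p$ by
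\begin{align}
g[\xi]&=\Big\|X_0\xi_q+\sum_{c<q}X(J_c)\xi_c\Big\|^2
+\eps^2\sum_{c<q}\|X_0\xi_c\|^2-\sum_{c=1}^q\nu(\xi_c)^2,\label{ghom}\\
f[Q]&=\Delta(Q)+\|X_0Q-UJ_q\|^2-\frac{\eps^2}{r}\|U\|^2.\label{fhom}
\end{align}
At the scalar point $x_0=1$, $x_{sa}=0$, the value of $g$ is $\diag(\eps^2,\dots,\eps^2,1)\succ0$. At the model, with $X_0=X(J_q)$, we have $f[Q]=-\eps^2$ and $\nu(Qv)=\|v\|$ for $v\in\R^p$. If $\xi_c=Q\zeta_c$ for all $c$, the first and last terms of \eqref{ghom} cancel. Hence the model is a witness.

The next lemma shows that every witness needs $r+p-1$ dimensions in addition to any subspace on which $X_0$ dominates the other variables.

\begin{lemma}\label{key}
Let $(X,H)$ be a witness of size $n$ for \eqref{ghom} and \eqref{fhom}. Let $H_0\subseteq H$ be a subspace on which $X_0$ is injective and $\nu(h)\le\eps\|X_0h\|$. Then
\[
n\ge\dim H_0+r+p-1 .
\]
\end{lemma}

\begin{proof}
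Choose $Q$ with $\ran Q\subseteq H$ and $f[Q]<0$. Then $U\ne0$, and we scale $Q$ so that $\|U\|^2=r$. The first two terms of \eqref{fhom} are now less than $\eps^2$. Using \eqref{delta} and the identity $\sum_{s,a}\|UE_{sa}v\|^2=r\|v\|^2$, we get
\begin{equation}\label{est1}
\begin{gathered}
X(Y)Q=UY+O(\eps\|Y\|),\qquad X_0Q=UJ_q+O(\eps),\\
\nu(Qv)=(1+O(\eps))\|v\|\qquad(v\in\R^p).
\end{gathered}
\end{equation}
Give $H_0$ the Euclidean norm $\|h\|_0=\|X_0h\|$. We use this norm also on $\R^r\oplus H_0$ and in the Frobenius norms of maps into these spaces. By hypothesis,
\begin{equation}\label{est2}
X(Y)h=O(\eps\|Y\|\,\|h\|_0)\qquad(h\in H_0).
\end{equation}

\emph{Step 1: $\ran U$ and $X_0H_0$ are uniformly independent.}
Define $\Gamma:\R^r\oplus H_0\to\R^n$ by $\Gamma(\zeta,h)=U\zeta+X_0h$. Write $\zeta=\sum_cJ_c\zeta_c$. Take $\xi_c=Q\zeta_c$ for $c<q$ and $\xi_q=Q\zeta_q+h$. By \eqref{est1},
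\[
X_0\xi_q+\sum_{c<q}X(J_c)\xi_c=\Gamma(\zeta,h)+O(\eps\|\zeta\|),
\]
and $X_0\xi_c=O(\|\zeta\|)$ for $c<q$. Therefore $g[\xi]\ge0$ gives
\[
\|\Gamma(\zeta,h)\|+O(\eps\|\zeta\|)\ \ge\ \Big(\sum_c\nu(\xi_c)^2\Big)^{1/2}\ \ge\ (1-O(\eps))\|\zeta\|-\eps\|h\|_0 .
\]
We also have $\|h\|_0\le\|\Gamma(\zeta,h)\|+\sqrt r\,\|\zeta\|$. For small $\eps$ these inequalities yield
\[
\|\zeta\|+\|h\|_0=O(\|\Gamma(\zeta,h)\|).
\]
Put $L=(\ran\Gamma)^\perp$. Then $\Gamma$ has a left inverse $\Pi:\R^n\to\R^r\oplus H_0$ with kernel $L$ and operator norm $O(1)$. Since $n=r+\dim H_0+\dim L$, it remains to prove that $\dim L\ge p-1$.

\emph{Step 2: a symmetric matrix which maps a perturbation of $\ran Q$ into $L$.}
Let $\mathcal V$ be the space of linear maps $\R^p\to\R^r\oplus H_0$. We write its elements as pairs $(Y,R)$, with $Y\in\R^{r\times p}$ and $R:\R^p\to H_0$. Put
\[
T_Y=X_0-X(J_q)+X(Y)\in\SR^n,\qquad \Phi(Y,R)=\Pi\,T_Y(Q+R)\in\mathcal V .
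\]
On the closed unit ball of $\mathcal V$, \eqref{est1} and \eqref{est2} give $T_Y(Q+R)=UY+X_0R+O(\eps)$. Hence $\Phi(Y,R)=(Y,R)+O(\eps)$ there. The continuous map $\mathrm{id}-\Phi$ thus sends this ball into itself. By Brouwer's theorem it has a fixed point $(Y_*,R_*)$, which is a zero of $\Phi$. With $T=T_{Y_*}$ and $Q_*=Q+R_*$, we obtain
\begin{equation}\label{intoL}
\ran(TQ_*)\subseteq L .
\end{equation}
The map $Q_*$ is injective, since $\nu(Q_*v)\ge\nu(Qv)-\eps\|R_*v\|_0\ge(1-O(\eps))\|v\|$.

By \eqref{est1} and \eqref{est2} again, the linear map $(Y,R)\mapsto\Pi\big(X(Y)Q_*+TR\big)$ differs from the identity of $\mathcal V$ by $O(\eps)$ in operator norm. It is therefore onto. Consequently every $D\in\R^{n\times p}$ can be written as
\begin{equation}\label{onto}
D=X(Y)Q_*+TR+D',\qquad (Y,R)\in\mathcal V,\quad \ran D'\subseteq L .
\end{equation}

\emph{Step 3: the constraint imposed by symmetry.}
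Let $\mathcal E=\ran Q_*\cap\ker T\cap L^\perp$ and $\rho=\rank(TQ_*)$. The space $\ran Q_*\cap\ker T$ has dimension $p-\rho$. As $T$ is symmetric, this space is orthogonal to $\ran(TQ_*)$, which by \eqref{intoL} is a $\rho$-dimensional subspace of $L$. Orthogonality to all of $L$ imposes at most $\dim L-\rho$ further linear conditions. Hence
\begin{equation}\label{dimE}
\dim\mathcal E\ge p-\dim L .
\end{equation}
Suppose that $h_1=Q_*v_1$ and $h_2=Q_*v_2$ are linearly independent vectors in $\mathcal E$. For any $D$, written as in \eqref{onto}, we have $h_i^TT=0$ and $h_i^TD'=0$. Therefore
\[
h_2^TDv_1=h_2^TX(Y)h_1=h_1^TX(Y)h_2=h_1^TDv_2 .
\]
Choose $D$ with $Dv_1=0$ and $Dv_2=h_1$. This gives $h_1=0$, a contradiction. So $\dim\mathcal E\le1$, and \eqref{dimE} gives $\dim L\ge p-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}\,(1)]
Let $(X,H)$ be a witness of size $n$ and corank $k$. Lemma~\ref{key} with $H_0=0$ gives $n\ge r+p-1$.

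To bound $k$, we first reduce to the case where $X_0$ is injective on $H$. Taking $\xi=(0,\dots,0,h)$ in \eqref{ghom} shows that $\nu(h)\le\|X_0h\|$ on $H$. So all the matrices in $X$ vanish on $H'=H\cap\ker X_0$. Being symmetric, they leave $H'^\perp$ invariant. Restrict them to $H'^\perp$ and replace $H$ by $H\cap H'^\perp$. Since $f$ and $g$ are homogeneous, this is again a witness, and it has the same corank.

Next, write $H=H_+\oplus H_0$, where the quadratic form $\nu(h)^2-\eps^2\|X_0h\|^2$ is positive definite on $H_+$ and negative semidefinite on $H_0$. The map
\[
H_+^{q-1}\oplus H\to\R^n,\qquad \xi\mapsto X_0\xi_q+\sum_{c<q}X(J_c)\xi_c
\]
is injective. Indeed, a vector $\xi$ in its kernel satisfies
\[
0\le g[\xi]=-\sum_{c<q}\big(\nu(\xi_c)^2-\eps^2\|X_0\xi_c\|^2\big)-\nu(\xi_q)^2 .
\]
So $\xi_c=0$ for $c<q$, and then $X_0\xi_q=0$ forces $\xi_q=0$. Hence $k\ge(q-1)\dim H_+$.

If $\dim H_+\ge p+1$, then $k\ge(p+1)(q-1)$. Otherwise $\dim H_0\ge\dim H-p$, and Lemma~\ref{key} gives $k=n-\dim H\ge r-1$. Finally, $(p+1)(q-1)=pq-1+(q-p)$, which is at least $pq-1$ when $p\le q$.
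\end{proof}

\section{Optimality for nonhomogeneous polynomials}

In Case 1 of the proof of Theorem~\ref{main}, we saved one dimension by letting $Q$ degenerate. Terms of lower degree can prevent this.

\begin{proof}[Proof of Theorem~\ref{sharp}\,(2)]
We keep the variables $x_{sa}$ and the notation from the beginning of Section~\ref{sechom}. Fix a basis $(S_l)$ of $\SR^p$ and add one variable $z_l$ for each $S_l$.

If $q=1$, put $F_1=0$. If $q\ge2$, choose linearly independent $F_1,\dots,F_q\in\SR^q$ of trace zero, which is possible since $q\le q(q+1)/2-1$. The positive semidefinite matrices of trace $q$ form a bounded set. After multiplying the $F_c$ by a large constant, we may therefore assume, for $q\ge2$, that
\begin{equation}\label{box}
\Id_q+\sum_ct_cF_c\succeq0\quad\Longrightarrow\quad|t_c|\le\frac1{2q}\ \text{ for all }c .
\end{equation}
Put $W=W(Q)=\big(X(J_1)Q,\dots,X(J_q)Q\big)\in\R^{n\times r}$, and define
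\begin{align*}
g[\xi]&=\|\xi\|^2+\sum_c\xi^T\big(F_c\otimes X(J_c)\big)\xi-\Big\|\sum_cX(J_c)\xi_c\Big\|^2,\\
f[Q]&=\Delta(Q)+\sum_l\|Z_lQ-QS_l\|^2+\big(q\|Q\|^2-\|W\|^2\big)-\eps^2\|Q\|^2 .
\end{align*}
Then $g(0)=\Id_q$, and
\begin{equation}\label{gQ}
g^Q=\Id_q\otimes Q^TQ+\sum_cF_c\otimes Q^TX(J_c)Q-W^TW .
\end{equation}
In particular, the third term of $f[Q]$ equals $\tr g^Q$. At the model \eqref{model}, with $Z_l=0\oplus S_l$, we have $g^Q=0$ and $f[Q]=-p\eps^2$. So a witness exists.

Consider any witness of size $n$, with projection $P$ onto $H$. Choose $Q$ with $\ran Q\subseteq H$, $f[Q]<0$ and $\|Q\|^2=p$. Since $g^Q\succeq0$, the first three terms of $f[Q]$ are nonnegative, so each is less than $p\eps^2$. This gives
\[
\begin{gathered}
X_{sa}Q=UE_{sa}+O(\eps),\qquad W=U+O(\eps),\\
Z_lQ=QS_l+O(\eps),\qquad g^Q=O(\eps^2).
\end{gathered}
\]

The matrices $Q^TZ_lQ$ are symmetric, so $Q^TQS_l-S_lQ^TQ=O(\eps)$ for all $l$. The linear map $M\mapsto(MS_l-S_lM)_l$ is injective on symmetric matrices of trace zero. Hence $Q^TQ=\Id_p+O(\eps)$.

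The matrices $Q^TX_{sa}Q=(Q^TUe_s)e_a^T+O(\eps)$ are symmetric too. Given $b$, choose $a\ne b$, which is possible since $p\ge2$. Comparing the entries $(b,a)$ and $(a,b)$ gives $e_b^TQ^TUe_s=O(\eps)$. Hence $Q^TW=O(\eps)$, and \eqref{gQ} now gives $W^TW=\Id_r+O(\eps)$. The Gram matrix of $(W,Q)$ is thus $\Id_{r+p}+O(\eps)$, and so $n\ge r+p$.

Let $q\ge2$. For a unit vector $h\in H$, the inequalities $g[u\otimes h]\ge0$, $u\in\R^q$, imply $\Id_q+\sum_c(h^TX(J_c)h)F_c\succeq0$. By \eqref{box}, each $PX(J_c)P$ has operator norm at most $1/(2q)$. For $\zeta=\sum_cJ_c\zeta_c$ it follows that
\[
\|PW\zeta\|\le\frac1{2q}\sum_c\|Q\zeta_c\|\le\Big(\frac12+O(\eps)\Big)\|\zeta\|,
\]
whereas $\|W\zeta\|=(1+O(\eps))\|\zeta\|$. So $(\Id_n-P)W$ is injective, and the corank is at least $r$.
\end{proof}

\section{The variant without projection}

\subsection{A counterexample in two variables}
The failure of the S-lemma under $(1')$ can be checked by hand.

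\begin{example}\label{small}
Let
\[
f=x_1^2-x_2^2,\qquad
g=\begin{pmatrix}x_1^2&x_1x_2\\x_2x_1&2x_1^2-x_2^2\end{pmatrix}.
\]
Then $g(1,0)=\diag(1,2)\succ0$, and
\[
g[(\xi_1,\xi_2)]=\|X_1\xi_1+X_2\xi_2\|^2+2f[\xi_2].
\]
Suppose that $g(X)\succeq0$. Then $X_2^2\preceq2X_1^2$, so $\ker X_1\subseteq\ker X_2$. By symmetry, $\ran X_2\subseteq\ran X_1$. For every $\xi_2$ we can thus choose $\xi_1$ with $X_1\xi_1+X_2\xi_2=0$, which gives $f[\xi_2]\ge0$. So $(1')$ holds.

On the other hand, take
\[
X_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
X_2=\begin{pmatrix}0&\sqrt2\\ \sqrt2&0\end{pmatrix},\qquad
Q=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $g^Q=\diag(1,0)\succeq0$ and $f[Q]=-1$. So all three conditions of Theorem~\ref{main} fail.
\end{example}

\begin{corollary}
Fix $m$ and $p=q$. Consider all homogeneous pairs $f,g$ with $g(\hat X)\succ0$ for some $\hat X$. Condition $(1')$ implies condition {\upshape(3)} of Theorem~\ref{main} for all these pairs if and only if $q=1$ or $m=1$.
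\end{corollary}

\begin{proof}
The case $q=1$ is \cite[Theorem 1.1]{GYZ}, and it also follows from $N=1$. If $m=1$, then $B_{11}\succ0$, so $(1')$ gives $A_{11}\succeq0$ and we may take $\phi=0$. If $m,q\ge2$, replace the polynomials of Example~\ref{small} by $f\oplus0_{q-1}$ and $g\oplus x_1^2\Id_{q-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{undec}}
We use the following result of Slofstra. It combines Corollary 1.4 and Theorem 3.2 of the arXiv version of \cite{Slo}. The latter theorem is due to Cleve and Mittal \cite{CM}.

\begin{theorem}[\cite{Slo}]\label{slofstra}
The following problem is undecidable. Given finitely many nonempty sets $I_i\subseteq\{1,\dots,d\}$ and signs $\sigma_i\in\{\pm1\}$, decide whether there are Hermitian matrices $C_1,\dots,C_d$ of some common positive size such that $C_j^2=\Id$ for all $j$ and, for every $i$, the matrices $C_j$ with $j\in I_i$ commute and have product $\sigma_i\Id$.
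\end{theorem}

\begin{proof}[Proof of Theorem~\ref{undec}]
We first turn an instance of this problem into a homogeneous quadratic system. Identifying $\mathbb C^n$ with $\R^{2n}$, we may ask for real symmetric matrices. Introduce a variable for each partial product in each $I_i$. In a solution these partial products are again symmetric involutions. We obtain an equivalent system of equations of degree at most two in symmetric variables $x_1,\dots,x_k$, which has integer coefficients and includes $x_j^2=1$ for all $j$.

Multiply each term of degree $e$ on the left by $x_0^{2-e}$, and add the equations $x_0x_j=x_jx_0$. Write the resulting homogeneous system as
\begin{equation}\label{system}
\rho_1(x)=\dots=\rho_t(x)=0 .
\end{equation}
A solution of the original system gives a nonzero symmetric solution of \eqref{system} with $X_0=\Id$. Conversely, a nonzero symmetric solution of \eqref{system} has $X_0\ne0$, because $X_j^2=X_0^2$. An eigenspace of $X_0$ with eigenvalue $\lambda\ne0$ is invariant under all $X_j$, and the restrictions of the $X_j/\lambda$ solve the original system. So it is undecidable whether \eqref{system} has a nonzero symmetric solution.

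Take a further variable $z$, listed first. Let $R$ be the column with entries $zx_0,\dots,zx_k,\rho_1,\dots,\rho_t$, and put
\[
g=\begin{pmatrix}z^2\,\Id_{k+1+t}&R\\R^T&z^2\end{pmatrix},\qquad
f=z^2-\sum_{j=0}^kx_j^2 ,
\]
where transposition also reverses words. Then $g(1,0,\dots,0)=\Id$. We claim that $(1')$ holds if and only if \eqref{system} has no nonzero symmetric solution.

If $X$ is a nonzero solution, then $g(0,X)=0$ and $f(0,X)\not\succeq0$, so $(1')$ fails.

Suppose that there is no such solution, and let $g(Z,X)\succeq0$. For $h\in\ker Z$ we have $g[(0,\dots,0,h)]=0$. Hence $(0,\dots,0,h)$ lies in the kernel of $g(Z,X)$, that is,
\[
ZX_jh=0\quad(0\le j\le k),\qquad \rho_i(X)h=0\quad(1\le i\le t).
\]
So $\ker Z$ is invariant under all $X_j$, and their restrictions to it solve \eqref{system}. These restrictions must vanish. By symmetry, $\ran X_j\subseteq\ran Z$. Given any vector $h$, choose $\xi_j$ with $Z\xi_j=-X_jh$. Then
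\[
\begin{aligned}
0&\le g[(\xi_0,\dots,\xi_k,0,\dots,0,h)]\\
&=\sum_j\|Z\xi_j\|^2+2\sum_j\langle Z\xi_j,X_jh\rangle+\|Zh\|^2=f[h].
\end{aligned}
\]
This proves the claim, and hence undecidability for $p=1$. Padding $f$ with zeros gives the case $p=q$.

For each fixed matrix size, the implication in $(1')$ is decidable by Tarski's theorem. The pairs violating $(1')$ are therefore recursively enumerable. If the pairs satisfying $(1')$ were recursively enumerable too, then $(1')$ would be decidable.
\end{proof}

\subsection*{Some discussions}
By the factorization theorem of \cite{M}, condition (3) of Theorem~\ref{main} says that $f-\phi g$ is a sum of squares of affine matrix polynomials. It is thus a semidefinite feasibility problem. By Theorem~\ref{undec}, in contrast, no system of finite, algorithmically checkable certificates is both sound and complete for $(1')$.

Three questions remain. For homogeneous polynomials with $p>q$, our results place the optimal corank between $(p+1)(q-1)$ and $pq-1$, and they do not determine it for nonhomogeneous polynomials with $p>q=1$. The homogeneous examples use $p^2q+1$ variables, so smaller sizes may suffice when $m$ is small. Finally, the proof of Theorem~\ref{undec} lets both $m$ and $q$ grow, and we do not know whether $(1')$ is decidable for $m=2$ or for $q=2$.

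\end{document}
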